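\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dhat}{\widehat{\D}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}[2]{d_{\mathsf{TV}}(#1,#2)}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Robustness of Mechanism Design\\ under Total Variation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Makur, Mertzanidis, Psomas and Terzoglou \cite{MMPT23} that DSIC and BIC mechanisms are robust, for every bounded objective, when a correlated prior moves by $\delta$ in total variation distance. Their proof uses optimal couplings and a lemma comparing the conditional distributions of the two priors. We replace both by one pointwise inequality. The shorter argument (i) improves the incentive guarantee from $(8H\delta/q,q)$-BIC to $(5H\delta/q,q)$-BIC, where the constant $5$ is optimal; (ii) does not need the priors to have the same support; and (iii) shortens the proof of their revenue theorem for weakly dependent priors, while reducing its error from $O(V\sqrt{n\sqrt{\delta}})$ to $O(V\sqrt{\delta})$, where the exponent of $\delta$ is optimal.
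\end{abstract}

\section{Introduction}

A Bayesian mechanism is built for a prior $\D$ over the agents' types, but the types it meets may come from a slightly different distribution $\Dhat$. Such an error can lower the designer's objective. For a Bayesian Incentive Compatible (BIC) mechanism it can also make lying profitable, a danger that Dominant Strategy Incentive Compatible (DSIC) mechanisms do not face.

Makur et al.~\cite{MMPT23} show that both effects are small when $\D$ and $\Dhat$ are close in total variation (TV) distance, even if types are correlated. This is their main result, stated as their Theorem~1 for DSIC and their Theorem~2 for BIC. The substantial part is the incentive guarantee in Theorem~2. To prove it, they show that most types hold similar beliefs under the two priors. This takes an estimate on the ratio of the marginals and the data processing inequality. They then couple the two beliefs of each such type optimally.

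In this work, we observe that beliefs never have to be compared. An incentive constraint says that a conditional expectation is at most zero, so it can be multiplied by the probability of the type. It then becomes linear in the joint prior, and the expressions for $\D$ and $\Dhat$ can simply be subtracted.

\paragraph{Our Contributions.}
Our three theorems are numbered like their counterparts in \cite{MMPT23}, and each implies its counterpart. No lemma of that paper is used.

Section~\ref{sec:robust} contains the whole proof of the main result. For DSIC mechanisms (\textbf{Theorem~\ref{thm:dsic}}) the original argument was already short, and we only remove the coupling from it. For BIC mechanisms (\textbf{Theorem~\ref{thm:bic}}), the single line~\eqref{eq:key} and Markov's inequality replace Lemmas~3 and~4 of \cite{MMPT23}.

Section~\ref{sec:app} treats the principal application, revenue under a prior that is close to a product distribution (\textbf{Theorem~\ref{thm:rev}}). The original proof passes from $(\varepsilon,q)$-BIC to $\varepsilon$-BIC by a lengthy extension argument, and then cites an $\varepsilon$-BIC to BIC reduction. Line~\eqref{eq:key} bounds the \emph{average} gain from lying, which is all that the reduction needs, so the extension argument disappears. We prove the reduction in Appendix~\ref{app}, so that no part of the work is left to a citation.

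\paragraph{Related Work.}
The closest work is \cite{MMPT23}, which builds on the revenue robustness results of Brustle, Cai and Daskalakis \cite{BCD20} for independent agents. We know of no other proof of its BIC theorem. The principle behind our proof is familiar in game theory: ex-ante approximate equilibrium is stable under small changes of the prior, whereas interim approximate equilibrium depends on conditional beliefs. See Engl \cite{Eng95} and Kajii and Morris \cite{KM98}. Our point is that $(\varepsilon,q)$-BIC only calls for the first, easier kind of estimate.

The reduction in Appendix~\ref{app} is not new. Replica-surrogate matching is due to Hartline, Kleinberg and Malekian \cite{HKM11}. Daskalakis and Weinberg \cite{DW12} adapted it to revenue using a price discount attributed to Nisan \cite{BBHM05}, and it was developed further in \cite{RW18,COVZ21}. Rahme, Jelassi and Weinberg \cite{RJW21} point out that these works give a version for average regret. Our analysis compares total matching weights instead of following augmenting paths as in \cite{RW18}. This is close in spirit to the treatment of approximately maximum matchings in \cite{COVZ21}. Obtaining ex-post individual rationality by charging in proportion to value is also standard; see \cite{DW12}.

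\section{Preliminaries}

We use the model of \cite{MMPT23}. Agent $i\in[n]$ has a type in a standard Borel space $\T_i$, and $\T=\times_i\T_i$. Her value for an allocation $X$ is $v_i(t_i,X)\in[0,H]$, extended to lotteries by taking expectations. A mechanism $\M=(x,p)$ maps each profile $t\in\T$ to a lottery $x(t)$ over allocations and to payments $p(t)\in[-H,H]^n$. All functions are measurable.

\paragraph{Incentives.}
The gain of agent $i$ from reporting $s\in\T_i$ at the true profile $t$ is
\[
g_i(t,s)=\big[v_i(t_i,x(s,t_{-i}))-p_i(s,t_{-i})\big]-\big[v_i(t_i,x(t))-p_i(t)\big].
\]
The mechanism is \emph{ex-post individually rational} (IR) if the second bracket is never negative. The two brackets then lie in $[-H,2H]$ and $[0,2H]$, so
\begin{equation}\label{eq:range}
-3H\le g_i\le 2H .
\end{equation}
For a prior $\D$ with marginals $\D_i$, let $G_i^{\D}(t_i,s)=\E_{\D}[g_i(t,s)\mid t_i]$. The mechanism is \emph{DSIC} if $g_i\le0$ for all $i$, and \emph{BIC} w.r.t.\ $\D$ if $G_i^\D\le 0$ for all $i$.

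It is \emph{$(\varepsilon,q)$-BIC} w.r.t.\ $\D$ if for each $i$, with probability at least $1-q$ over $t_i\sim\D_i$, we have $G_i^\D(t_i,s)\le\varepsilon$ for all $s$ simultaneously. This implies the version in which $s$ is fixed before $t_i$ is drawn.

It has \emph{average regret at most $\varepsilon$} w.r.t.\ $\D$ if for each $i$ there is a function $R_i\ge0$ with $\E_{\D_i}[R_i]\le\varepsilon$ such that $G_i^\D(t_i,s)\le R_i(t_i)$ for $\D_i$-almost every $t_i$ and all $s$.

\paragraph{Objectives.}
An objective $\Ocal$ maps a profile and an outcome to a number in an interval of length $V$. We write $\Ocal(\M,\D)=\E_{t\sim\D}[\Ocal(t,\M(t))]$. Approximation factors $\alpha$ are nonnegative.

\paragraph{Distributions and Their Distance.}
Let $P,Q$ be distributions on $\T$. If $\T$ is countable, $P(t)$ and $Q(t)$ denote probabilities and the integrals below are sums. In general, they denote densities with respect to $\lambda=(P+Q)/2$. Then $dt$ stands for $\lambda$, $dt_i$ for its $i$-th marginal, and $dt_{-i}$ for its conditional law given $t_i$. In both cases the marginal density is $P_i(t_i)=\int P(t)\,dt_{-i}$, and Bayes' rule reads
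\begin{equation}\label{eq:bayes}
P_i(t_i)\,G_i^P(t_i,s)=\int P(t)\,g_i(t,s)\,dt_{-i}
\end{equation}
for almost every $t_i$ and all $s$. Both sides are zero when $P_i(t_i)=0$. Writing $y^+=\max\{y,0\}$, the \emph{TV distance} is
\[
\TV{P}{Q}=\sup_E|P(E)-Q(E)|=\int(Q-P)^+\,dt=\int(P-Q)^+\,dt .
\]

\section{Robustness Under Total Variation Distance}\label{sec:robust}

We need only the following pointwise form of a textbook bound.

\begin{lemma}\label{lem:point}
For $a\le b$, let $\Phi=b\,(Q-P)^+-a\,(P-Q)^+$. Then $\int\Phi\,dt=(b-a)\,\TV{P}{Q}$, and
\[
(Q(t)-P(t))\,y\le\Phi(t)\qquad\text{for all } t\in\T \text{ and } y\in[a,b].
\]
In particular, $|\E_Q f-\E_P f|\le(b-a)\,\TV{P}{Q}$ for every $f:\T\to[a,b]$.
\end{lemma}

\begin{proof}
The integral is read off from the formula for the TV distance. For the inequality, use $y\le b$ where $Q\ge P$, and $y\ge a$ elsewhere. For the last claim, put $y=f(t)$, integrate, and repeat with $P$ and $Q$ exchanged.
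\end{proof}

\subsection{DSIC Mechanisms}

Let $\OPT_\Ocal(\D)$ be the supremum of $\Ocal(\M,\D)$ over ex-post IR and DSIC mechanisms.

\begin{theorem}[Robustness for DSIC]\label{thm:dsic}
If $\TV{\D}{\Dhat}\le\delta$, and $\M$ is an ex-post IR and DSIC mechanism with $\Ocal(\M,\D)\ge\alpha\,\OPT_\Ocal(\D)$, then
\[
\Ocal(\M,\Dhat)\ge\alpha\,\OPT_\Ocal(\Dhat)-(1+\alpha)V\delta .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:point}, changing the prior moves the value of every mechanism by at most $V\delta$. The same holds for $\OPT_\Ocal$, which is a supremum over a class that does not depend on the prior. Hence $\Ocal(\M,\Dhat)\ge\alpha\,\OPT_\Ocal(\D)-V\delta\ge\alpha(\OPT_\Ocal(\Dhat)-V\delta)-V\delta$.
\end{proof}

\subsection{BIC Mechanisms}

\begin{lemma}\label{lem:regret}
If $\TV{\D}{\Dhat}\le\delta$, and $\M$ is ex-post IR and BIC w.r.t.\ $\D$, then $\M$ has average regret at most $5H\delta$ w.r.t.\ $\Dhat$.
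\end{lemma}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:point} with $P=\D$, $Q=\Dhat$ and $[a,b]=[-3H,2H]$, the range in~\eqref{eq:range}. Note that $\Phi\ge0$. By~\eqref{eq:bayes}, BIC gives $\int\D(t)g_i(t,s)\,dt_{-i}\le0$. So for almost every $t_i$ and all $s$,
\begin{equation}\label{eq:key}
\Dhat_i(t_i)\,G_i^{\Dhat}(t_i,s)\;\le\;\int\big(\Dhat(t)-\D(t)\big)\,g_i(t,s)\,dt_{-i}\;\le\;\int\Phi(t)\,dt_{-i}.
\end{equation}
The right side does not depend on $s$. Wherever $\Dhat_i(t_i)>0$, let $R_i(t_i)$ be the right side divided by $\Dhat_i(t_i)$. Then $\E_{\Dhat_i}[R_i]\le\int\Phi\,dt\le5H\delta$.
\end{proof}

\begin{theorem}[Robustness for BIC]\label{thm:bic}
If $\TV{\D}{\Dhat}\le\delta$, and $\M$ is ex-post IR and BIC w.r.t.\ $\D$, then $\M$ is ex-post IR and $(5H\delta/q,\,q)$-BIC w.r.t.\ $\Dhat$ for every $q\in(0,1]$. Moreover, $\Ocal(\M,\Dhat)\ge\Ocal(\M,\D)-V\delta$.
\end{theorem}

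\begin{proof}
Ex-post IR does not involve the prior. Lemma~\ref{lem:regret} and Markov's inequality give $\Pr_{\Dhat_i}[R_i>5H\delta/q]\le q$. The bound on the objective is Lemma~\ref{lem:point}.
\end{proof}

This completes the proof of the main result of \cite{MMPT23}, whose incentive bound is $8H\delta/q$ (and is vacuous at $q=0$). The mechanism is defined on all of $\T$, but the two priors may have different supports inside $\T$.

\paragraph{On Tightness of the Constant.}
Take two items and two agents. Agent~1 has type $A$ or $B$. Type $A$ has value $H$ for bundles containing item~1, type $B$ has value $H$ for bundles containing item~2, and all other values are zero. Agent~2 has type $0$ or $1$, and never receives or pays anything. The bundle and payment of agent~1 are
\[
\begin{array}{c|cc}
 & t_2=0 & t_2=1\\ \hline
\text{report }A & (\{1\},\,-H) & (\emptyset,\,0)\\
\text{report }B & (\{2\},\,H) & (\{1,2\},\,-H)
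\end{array}
\]
This mechanism is ex-post IR. In the two columns, a lie gains $-3H$ and $2H$ for type $A$, and $H$ and $-2H$ for type $B$. So the mechanism is BIC for the product prior with $\Pr[t_2=0]=2/5$ and $\Pr[t_1=A]=q'$. Now move mass $\delta\in(0,2q'/5)$ from $(A,0)$ to $(A,1)$. Type $A$ still has probability $q'$, and gains $5H\delta/q'$ by lying. Taking $q'$ slightly above $q\in(0,1)$ shows that Theorem~\ref{thm:bic} fails for every constant below $5$.

The example also attains both ends of~\eqref{eq:range}. Appendix~A of the arXiv version of \cite{MMPT23} uses the narrower range $-3H\le g_i\le H$. With the correct range, the argument there gives the constant $10$. Theorem~\ref{thm:bic} shows that the statement with $8$ is nevertheless true.

\section{Application: Weakly Dependent Priors}\label{sec:app}

We now turn to revenue, $\Rev(\M,\D)=\E_\D[\sum_ip_i(t)]$, for which $V=2nH$. Let $\OPT(\D)$ be the supremum of the revenue over mechanisms that are ex-post IR and BIC w.r.t.\ $\D$.

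Here we use the fact that the designer is allocating $m$ items. An agent's value depends only on her own bundle and is zero for the empty bundle, and any agent's bundle may be withheld. The reduction cited in \cite{MMPT23} also requires such a downward-closed setting \cite{COVZ21}. We use it in the following form, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:red}
Let $P$ be a product distribution, and let $\M$ be ex-post IR with average regret at most $\varepsilon$ w.r.t.\ $P$. Then $\OPT(P)\ge(1-\eta)\big(\Rev(\M,P)-n\varepsilon/\eta\big)$ for every $\eta\in(0,1]$.
\end{lemma}

\begin{theorem}\label{thm:rev}
Let $\D$ be any prior and $P$ a product distribution with $\TV{\D}{P}\le\delta$. Let $\M$ be ex-post IR and BIC w.r.t.\ $P$, with $\Rev(\M,P)\ge\alpha\,\OPT(P)$. Then $\M$ is ex-post IR and $(5H\delta/q,\,q)$-BIC w.r.t.\ $\D$ for every $q\in(0,1]$, and
\[
\Rev(\M,\D)\ge\alpha\,\OPT(\D)-\alpha V\sqrt{5\delta}-V\delta .
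\]
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:bic}. For the second, consider any mechanism that is ex-post IR and BIC w.r.t.\ $\D$. Under $P$, it has average regret at most $5H\delta$ by Lemma~\ref{lem:regret}, and loses at most $2nH\delta$ in revenue by Lemma~\ref{lem:point}. Apply Lemma~\ref{lem:red} and take the supremum over all such mechanisms:
\[
\OPT(P)\ge(1-\eta)\Big(\OPT(\D)-2nH\delta-\frac{5nH\delta}{\eta}\Big)\ge\OPT(\D)-nH\Big(\eta+\frac{5\delta}{\eta}\Big).
\]
The last step uses $\OPT(\D)\le nH$ and $(1-\eta)(2+5/\eta)\le5/\eta$. Choosing $\eta=\sqrt{5\delta}$ gives $\OPT(P)\ge\OPT(\D)-V\sqrt{5\delta}$. (If $5\delta>1$, this holds because $\OPT(P)\ge0$. If $\delta=0$, let $\eta\to0$.) Finally, $\Rev(\M,\D)\ge\alpha\,\OPT(P)-V\delta$ by Lemma~\ref{lem:point}.
\end{proof}

Since we may assume $\delta\le1$, this implies the error bound $O\big((1+\alpha)V\sqrt{n\sqrt\delta}\big)$ of \cite{MMPT23}.

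\paragraph{On Tightness of the Exponent.}
The following example combines a side bet in the style of Cr\'emer and McLean \cite{CM88} with a flat revenue curve, the case in which relaxing incentive constraints helps most \cite{BBC21}.

Let $H=1$ and $\delta\le1/16$. A buyer has value $z\in[\frac12,1]$ for a single item, with $\Pr[z\ge y]=1/(2y)$ on this interval. A second agent has no value for the item, and her type is a signal. Under $P$ the signal is always blank. Under $\D$ an independent coin makes it equal to $z$ with probability $\delta$, and blank otherwise. Thus $\TV{\D}{P}=\delta$. A posted price is optimal for a single buyer \cite{Mye81}, so the price $\frac12$ is optimal under $P$. It earns $\frac12$ under both priors.

Now let $\phi(s)=\min\{s+\sqrt\delta,1\}$. On report $s$, allocate with probability $2\phi(s)-1$, charge $\phi(s)^2-\frac14-\delta\in[0,1]$, and pay a bonus of $1$ if the signal equals $s$. Apart from the bonus, the buyer's utility is $(z-\frac12)^2+\delta-(z-\phi(s))^2$. So the mechanism is ex-post IR. It is BIC w.r.t.\ $\D$, since a lie gains at most $\delta$ and forfeits an expected bonus of $\delta$.

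We have $\E[z^2]=\frac34$ and $\phi(z)\ge z$. Also $\phi(z)^2\ge z^2+\sqrt\delta$ when $z\le\frac34$, which has probability $\frac13$. Hence $\OPT(\D)\ge\frac12+\frac13\sqrt\delta-2\delta$, and an error of order $\sqrt\delta$ in Theorem~\ref{thm:rev} is unavoidable.

\appendix

\section{Proof omitted from Section~\ref{sec:app}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Suppose that agent $i$ has type $r$ and reports $s$ to $\M$, while the other reports are drawn from $P_{-i}$. Let $U_i(r,s)$ be her expected utility and $\pi_i(s)$ her expected payment. The hypotheses say that for almost every $r$ and all $s$,
\begin{equation}\label{eq:hyp}
\max\{0,\,U_i(r,s)\}\le U_i(r,r)+R_i(r),\qquad\text{where }\E_{P_i}[R_i]\le\varepsilon .
\end{equation}
Let $W_i(r,s)=U_i(r,s)+\eta\,\pi_i(s)$. This is her utility when payments are multiplied by $1-\eta$.

\medskip\noindent\emph{The mechanism.}
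Fix an integer $k$, and do the following independently for each agent $i$.
\begin{enumerate}
\item Insert her report at a uniformly random position among $k-1$ independent samples from $P_i$. These $k$ types are the \emph{replicas}. Draw $k$ further samples, the \emph{surrogates}.
\item Give the edge between replica $r$ and surrogate $s$ the weight $W_i(r,s)$. Find a matching $\mu_i$, not necessarily perfect, of maximum weight $Z_i$, and extend it to a perfect matching. Make both choices by a fixed rule that sees only the two lists.
\item Let $s_i$ be the surrogate paired with her position. Put $I_i=1$ if this edge lies in $\mu_i$, and $I_i=0$ otherwise.
\end{enumerate}
Draw an allocation from $x(s_1,\dots,s_n)$ and withhold the bundles of the agents with $I_i=0$. Let $Z_i^-$ be the maximum weight of a matching that avoids the position of agent $i$. Let $c_i\ge0$ be $Z_i^-$ minus the total weight of the edges of $\mu_i$ that avoid her position. For now, charge her $(1-\eta)I_i\pi_i(s_i)+c_i$.

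\medskip\noindent\emph{Incentives.}
If agent $j$ truthfully reports $t_j\sim P_j$, her position is uniform and independent of her two lists. Her partner is then a uniformly chosen surrogate, so $s_j\sim P_j$. Thus, when the others are truthful, agent $i$ faces $s_{-i}\sim P_{-i}$.

Fix her samples and position. If her type is $t_i$, her expected utility from any report is $I_iW_i(t_i,s_i)-c_i$. This is the weight of $\mu_i$, evaluated with her true type, minus the constant $Z_i^-$. The truthful report maximizes it and yields $Z_i-Z_i^-\ge0$. So the mechanism is BIC, and every type has nonnegative expected utility.

\medskip\noindent\emph{Revenue.}
Let $t_i\sim P_i$ be reported truthfully. We bound $\E[Z_i]/k$ from both sides. Since her position is uniform and independent of the lists, \eqref{eq:hyp} gives
\[
\E[Z_i]/k=\E[I_iW_i(t_i,s_i)]\le\E[U_i(t_i,t_i)]+\varepsilon+\eta\,\E[I_i\pi_i(s_i)].
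\]
Next, fix $\theta>0$. There are finitely many bundles, so $\T_i$ splits into finitely many cells, say $L$, within each of which the value of every bundle varies by at most $\theta$. Pair replicas with surrogates inside each cell as far as possible, and pair the rest arbitrarily. In each cell, the difference between the two counts has mean zero and variance at most $k$. So at most $L\sqrt k$ pairs cross cells in expectation. We have $W_i(r,s)\ge W_i(s,s)-\theta$ inside a cell, and $W_i(r,s)\ge W_i(s,s)-H$ always. Hence
\[
\E[Z_i]/k\ge\E[U_i(t_i,t_i)]+\eta\,\E[\pi_i(t_i)]-\theta-HL/\sqrt k .
\]
Together, the two bounds give
\[
\E[I_i\pi_i(s_i)]\ge\E[\pi_i(t_i)]-\big(\varepsilon+\theta+HL/\sqrt k\big)/\eta .
\]
Multiply by $1-\eta$, sum over $i$, and recall that $c_i\ge0$. Letting $k\to\infty$ and then $\theta\to0$ gives the revenue in the statement. It remains to make each of these mechanisms ex-post IR, with payments in $[-H,H]$, at no loss of revenue.

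\medskip\noindent\emph{Payments.}
Let $\widehat x$ be the new allocation rule. Let $A_i(t_i)$ and $B_i(t_i)$ be the expected value and expected payment of a truthful type $t_i$, so that $B_i\le A_i$. If $\beta=\inf B_i<0$, then BIC and the nonnegativity of values give $A_i-B_i\ge-\beta$ for every type. In that case replace $B_i$ by $B_i-\beta$, which preserves BIC and raises revenue.

Now $0\le B_i\le A_i$. On reports $t$, charge agent $i$
\[
\frac{B_i(t_i)}{A_i(t_i)}\,v_i(t_i,\widehat x(t)),
\]
or zero if $A_i(t_i)=0$. Since $P$ is a product distribution, the report $t_i$ costs $B_i(t_i)$ in expectation whatever the true type is. So BIC and revenue are unchanged. The charge lies between $0$ and $v_i(t_i,\widehat x(t))\le H$, as required. A non-participation type $\bot$ with zero valuation pays nothing, and its bundle can be withheld without violating any constraint.
\end{proof}

\end{document}
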